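# ASYMPTOTIC ANALYSIS OF DENSE CONGESTED NETWORKS

Claude

*Autonomous unpublished manuscript*

This paper studies the minimal average delay in a network dense enough to be treated as a continuum, for one commodity with smooth data on a closed manifold. When the capacities of a congested finite network are raised by an amount of order $t$, the delay is of order $1/t$. We show that in the continuum it equals $At^{-1/2}+B+o(1)$, provided the saturated cuts consist of finitely many disjoint, smooth, nondegenerate hypersurfaces. We identify $A$ and $B$ and describe the solutions. For analytic data in dimension at most seven, with no assumption on the cuts, the exponent is one of $1/2,3/4,5/6,\dots$, and never $1$. On the flat torus, the leading term carries over to a family of finite networks whose size tends to infinity before $t$ tends to $0$.

*Key words.* Dense networks, average delay, continuous flows, asymptotic expansions, barrier functions, minimal cuts, Jacobi operator.

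**1. Introduction.** This paper is concerned with minimum-delay routing in very large networks close to congestion. The cost is that of Kleinrock (1964): the sum over the arcs of capacity divided by residual capacity. Bonnans and Haddou (2000) consider a congested finite network whose capacities $\gamma$ are replaced by $\gamma+t\omega$. They prove that the optimal cost has the form $A/t+B+o(1)$. The constant $A$ comes from a convex problem on the saturated arcs, and $B$ involves a "partial center" that routes the traffic on the others.

We ask what becomes of this law when the network is large. Send one unit through arcs in series with capacities $1+t+(i/N)^2$, $|i|\le N$. The cost per arc is of order $1/(Nt)$ for $t\ll N^{-2}$, but of order $t^{-1/2}$ for $N^{-2}\ll t\ll1$, where the nearly saturated arcs dominate. In this example there is nothing to route. In a network spread over a region, the nearly saturated cuts form an infinite-dimensional family, they cross one another, and the traffic must be rerouted among all of them.

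We solve this problem for one commodity on a closed manifold. In the simplest case, there is a single saturated cut $\Sigma$, which is smooth and nondegenerate. Let $J$ be the second variation of its slack. Then the optimal cost is

$$
v(t)=\pi\sqrt2\;\frac{\big(\int_\Sigma\sqrt{\gamma w}\big)^{3/2}}{\big(t\int_\Sigma\omega\big)^{1/2}}+v(R)+o(1),\qquad\text{where } Jw=\sqrt{\gamma/w}.\tag{1.1}
$$

The delay concentrates, with a Lorentzian profile, in a layer of thickness proportional to $w\sqrt t$. Problem $(R)$ replaces the partial center problem. It minimizes the finite part of a divergent integral.

Continuous flow models go back to Beckmann (1952). They are applied to dense networks in Silva, Altman, Bernhard, and Debbah (2010), and analyzed for costs of power growth in Brasco, Carlier, and Santambrogio (2010). The feasibility threshold under capacity constraints is given by Strang (1983). On the finite side, see Auslender, Cominetti, and Haddou (1997) for general barriers, and Livne (2026) for numerical continuation up to saturation. We know of no earlier determination of the rate at which the delay blows up in the continuum.

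Several tools are borrowed. Calibrating a stable hypersurface by a foliation is classical, and the compactness argument of Lemma 3.2 is in the spirit of White (1994) and Morgan and Ros (2010). Subtracting the singular term and taking a variational limit follows Bonnans and Haddou (2000, §5). The analytic reduction to one variable is of the kind used by Simon (1983). Graph limits related to those of §7 appear in García Trillos and Slepčev (2016).

Section 2 presents the problem, and §3 constructs comparison flows. Sections 4 and 5 expand the solutions and the cost for nondegenerate cuts. Section 6 treats degenerate cuts and analytic data. The last section returns to finite networks.

NOTATIONS. The feasible set and the value of a problem $(P)$ are $F(P)$ and $v(P)$. A feasible point may have infinite cost. The volume of a set $E$ is $|E|$, and its reduced boundary is $\partial^*E$. Sets are identified up to null sets. We write $X\lesssim Y$ when $X\le KY$ with $K$ independent of $t$ and of the point considered.

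**2. Minimizing the average delay in a dense network.** Let $M$ be a compact connected Riemannian manifold without boundary, of dimension $n\ge2$. The data are smooth functions $\gamma>0$, $\omega>0$ and $b$, with $\int_Mb=0$. Set $c_t:=\gamma+t\omega$. A *flow* is a bounded vector field $\sigma$ with $\operatorname{div}\sigma=b$ in the sense of distributions. The problem is

$$
(P_t)\qquad \operatorname*{Min}_\sigma\ f_t(\sigma):=\int_M\frac{c_t}{c_t-|\sigma|},\qquad \operatorname{div}\sigma=b,\quad|\sigma|\le c_t,
$$

and $v(t)$ denotes its value.

We use the continuous max-flow min-cut theorem (Strang 1983): for continuous $c>0$, a flow with $|\sigma|\le c$ exists if and only if $\int_Eb\le\int_{\partial^*E}c$ for every set $E$ of finite perimeter. The usual proof applies on $M$. The coarea formula gives $\int bu\le\int c|\nabla u|$ for smooth $u$, and the Hahn–Banach theorem produces $\sigma$.

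The *slack* of $E$ is $\int_{\partial^*E}\gamma-\int_Eb$. We call $E$ *tight* if its slack is zero and $0<|E|<|M|$. Throughout, the network is *congested*: all slacks are nonnegative, and a tight set exists.

In particular $F(P_0)\neq\emptyset$, so $v(t)$ is finite for $t>0$. By weak\* compactness, $(P_t)$ has a solution $\sigma_t$. Expanding the integrand in powers of $|\sigma|/c_t$ shows that $f_t(\sigma)-\int|\sigma|^2/c_t^2$ is convex. Hence $\sigma_t$ is unique, and

$$
f_t(\sigma)\ge v(t)+\int_M|\sigma-\sigma_t|^2/c_t^2,\qquad\sigma\in F(P_t).\tag{2.1}
$$

Consider a tight set with smooth boundary. Let $\Sigma$ be a connected component of this boundary, with outer normal $\nu$ and mean curvature $H=\operatorname{div}\nu$. For a small function $h$ on $\Sigma$, let $S(h)$ be the slack after each $x\in\Sigma$ has been moved to $\exp_x(h(x)\nu(x))$. The $L^2(\Sigma)$ gradient $S'(h)$ is the value of $\gamma H+\partial_\nu\gamma-b$ on the displaced hypersurface, multiplied by a Jacobian $1+O(h)$. Since $S\ge0=S(0)$, we have $S'(0)=0$, and the *Jacobi operator* $J:=S''(0)$ is nonnegative. Explicitly, with $\mathrm{II}$ the second fundamental form,

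$$
Jh=-\operatorname{div}_\Sigma(\gamma\nabla_\Sigma h)+\big[\nabla^2\gamma(\nu,\nu)+H\partial_\nu\gamma-\gamma(|\mathrm{II}|^2+\operatorname{Ric}(\nu,\nu))-\partial_\nu b\big]h .
$$

We call $\Sigma$ *nondegenerate* if $J$ is positive definite. In that case, let $w$ be the smooth positive solution of

$$
Jw=\sqrt{\gamma/w}.
$$

It exists because small and large multiples of the principal eigenfunction are sub- and supersolutions. It is unique because the right-hand side decreases with $w$. In the degenerate case, let $w>0$ span the kernel of $J$. In both cases, set

$$
a:=\int_\Sigma\sqrt{\gamma w},\qquad\rho:=\sqrt{\gamma w}/a .
$$

We now define displacements $h_\eta=\eta w+O(\eta^2)$ for small real $\eta$, and put $s(\eta):=S(h_\eta)$. If $\Sigma$ is nondegenerate, $h_\eta:=\eta w$. Otherwise, $(h_\eta,\lambda(\eta))$ is the small solution of

$$
S'(h)=\lambda\rho/w,\qquad\int_\Sigma h\rho/w=\eta .\tag{2.2}
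$$

The linearization of (2.2) in Hölder spaces is Fredholm of index $0$. An element $(h,\lambda)$ of its kernel satisfies $\int hJh=0$, so $h$ is a multiple of $w$, and then $h=0$ and $\lambda=0$. The implicit function theorem therefore gives a locally unique smooth solution. It satisfies $\partial_\eta h_\eta|_{\eta=0}=w$ and $\lambda=s'$.

We say that $\Sigma$ has *order* $k$ if $s(\eta)=\alpha\eta^{2k}+O(|\eta|^{2k+1})$ with $\alpha>0$. Order $1$ means nondegenerate, and then $\alpha=a/2$. For every finite order,

$$
S'(h_\eta)=2k\alpha\,\eta^{2k-1}\rho/w+O(\eta^{2k}).\tag{2.3}
$$

We attach to $\Sigma$ the constant

$$
C:=\int_{\mathbb R}\frac{a^2\,d\xi}{1+\alpha\xi^{2k}}=\frac{\pi a^2\alpha^{-1/(2k)}}{k\sin(\pi/(2k))},
$$

which equals $\pi\sqrt2\,a^{3/2}$ when $k=1$.

Up to and including Lemma 6.1, we make the following assumption.

**(H)** The tight sets have smooth boundaries. The components of these boundaries form a finite family $\Sigma_1,\dots,\Sigma_m$ of disjoint hypersurfaces, each of finite order.

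Lemma 6.2 shows that (H) is automatic for analytic data when $n\le7$.

**3. Preliminary estimates.** The map $(x,\eta)\mapsto\exp_x(h_\eta(x)\nu(x))$ gives coordinates on a tube $T_j=\{|\eta|<\delta\}$ around $\Sigma_j$. We take the tubes disjoint, call their union $T$, and write $T(\epsilon)$ for the part where $|\eta|<\epsilon$. The index $j$ is omitted when we work in one tube.

We regard $w$ and $\rho$ as functions of $x$ on the tube, and extend $\nu$ as $\nabla\eta/|\nabla\eta|$. On $\Sigma_j$ we have $|\nabla\eta|=1/w$. The level sets of $\eta$ are denoted by $L_\eta$, and

$$
W_j:=\int_{\Sigma_j}\omega,\qquad \Delta(\eta):=\int_{L_\eta}\omega-W_j,\qquad a_t(\eta):=\int_{L_\eta}\sqrt{c_t/|\nabla\eta|}.
$$

The last two functions are smooth, with $\Delta(0)=0$ and $a_0(0)=a$.

Testing $\operatorname{div}\sigma=b$ against functions of $\eta$ shows that every flow has a *flux* $\phi_j$ such that

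$$
\int_{L_\eta}\sigma\cdot\nu=\phi_j+B(\eta)\quad\text{for a.e. }\eta,\tag{3.1}
$$

where $B(\eta)$ is the signed integral of $b$ between $\Sigma_j$ and $L_\eta$. On $F(P_t)$ we have $\phi_j\le\int_{\Sigma_j}c_t$. The fluxes out of a tight set $E$ add up to $\int_Eb=\int_{\partial E}\gamma$. Hence $\phi_j=\int_{\Sigma_j}\gamma$ on $F(P_0)$. In particular, the orientation of $\Sigma_j$ does not depend on the tight set that it bounds.

Consider the finite network whose nodes are the components of $M\setminus\bigcup_j\Sigma_j$ and whose arcs are the $\Sigma_j$, oriented by $\nu$. Let $A$ be its incidence matrix, and set

$$
D:=\{d\in\mathbb R^m:\ d\ge0,\ A(W-d)=0\}.
$$

This polyhedron contains $W>0$. It is bounded, since the $d_j$ and the $W_j$ have the same sum over the boundary of each tight set.

LEMMA 3.1. *For $t\geq0$ and $\sigma\in F(P_t)$, there exists $d\in D$ such that, in each tube,*

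$$
\int_{L_\eta}(c_t-\sigma\cdot\nu)=s(\eta)+td_j+t\Delta(\eta)\quad\text{for a.e. }\eta .
$$

PROOF. For $t>0$, define $td_j:=\int_{\Sigma_j}c_t-\phi_j\ge0$. Then $t(W-d)$ is the difference between the flux vectors of $\sigma$ and of an element of $F(P_0)$. It is therefore a circulation, and $d\in D$. For $t=0$, take $d=W$. The formula follows from (3.1) and the identity $\int_{L_\eta}\gamma=\int_{\Sigma_j}\gamma+s(\eta)+B(\eta)$. □

The next lemma gives a flow of the congested problem that spreads the slack of $L_\eta$, to leading order, in proportion to $\rho$.

LEMMA 3.2. *After decreasing $\delta$, there exists $\sigma^0\in F(P_0)$ such that $\gamma-|\sigma^0|$ is bounded away from $0$ outside $T$, and $\sigma^0=(\gamma-r^0)\nu$ in $T$, where*

$$
r^0=\alpha\eta^{2k}\rho\,(1+O(\eta)),\qquad\tfrac12\alpha\eta^{2k}\rho\le r^0\le\gamma/2 .\tag{3.2}
$$

PROOF. Near $\Sigma_j$, solve

$$
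\partial_\nu r^0+r^0\operatorname{div}\nu=\operatorname{div}(\gamma\nu)-b,\qquad r^0=0\ \text{ on }\Sigma_j .
$$

This is a linear differential equation along the integral curves of $\nu$, on which $\eta$ increases at the rate $1/w+O(\eta)$. Its right-hand side has the expansion (2.3). Integration gives (3.2) on the closed tubes, for $\delta$ small. The field $\hat\sigma:=(\gamma-r^0)\nu$ has divergence $b$ there.

For small $\mu>0$, define the continuous capacity $\gamma_\mu:=\gamma-\min(r^0,\mu)$ in $T$ and $\gamma_\mu:=\gamma-\mu$ elsewhere. We claim that it admits a flow when $\mu$ is small enough.

Suppose not. Along a sequence $\mu\downarrow0$, the functional $\int_{\partial^*E}\gamma_\mu-\int_Eb$ then has a minimizer $E_\mu$ with negative value. The perimeter of $E_\mu$ is at most a constant times $\min(|E_\mu|,|M\setminus E_\mu|)$. It is therefore bounded, and the isoperimetric inequality keeps both volumes away from $0$. By compactness and lower semicontinuity, a subsequence converges in $L^1$ to a tight set $E$.

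Let $B_R$ be a ball centered on $\partial^*E_\mu$, and $\psi(R):=|E_\mu\cap B_R|$. Comparison with $E_\mu\setminus B_R$ and the isoperimetric inequality give $\psi^{1-1/n}\le K(\psi'+\psi)$, with $K$ independent of $\mu$. Thus $\psi(R)\gtrsim R^n$ for small $R$, uniformly in $\mu$. The same holds for the complement. Together with $L^1$ convergence, these bounds force $\partial^*E_\mu$ to approach $\partial E$ uniformly. For small $\mu$, the sets $E_\mu$ and $E$ therefore agree outside a compact subset of the tubes around $\partial E$.

Since $|\hat\sigma|\le\gamma_\mu$, the divergence theorem gives

$$
\int_{\partial^*E_\mu}\gamma_\mu\ \ge\ \int_{\partial^*E_\mu}\hat\sigma\cdot\nu_{E_\mu}
=\int_{\partial E}\gamma+\int_{E_\mu}b-\int_Eb=\int_{E_\mu}b .
$$

This contradiction proves the claim.

Fix such a $\mu$ and a flow $\sigma^0$ with $|\sigma^0|\le\gamma_\mu$. In a smaller tube, where $r^0\le\mu$, we have $\hat\sigma=\gamma_\mu\nu$. The fields $\sigma^0$ and $\hat\sigma$ have the same flux, so (3.1) gives $\int_{L_\eta}(\gamma_\mu-\sigma^0\cdot\nu)=0$. Hence $\sigma^0=\hat\sigma$ in this smaller tube, which we take as the new $T_j$. □

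We now redistribute the added capacity.

LEMMA 3.3. *Let $d\in D$, $d>0$. There exists a bounded divergence-free field $\zeta$ with the following property. Fix $\bar\sigma\in F(P_0)$ and $\theta\in(0,1]$, and set*

$$
\sigma:=(1-\theta)\bar\sigma+\theta\sigma^0,\qquad r:=\gamma-|\sigma|,\qquad r_t:=c_t-|\sigma+t\zeta| .
$$

*For small $t$, $r_t$ is bounded away from $0$ outside $T$, and in $T_j$,*

$$
r_t=r+td_j\rho+O\big(t\,r^{1/(2k)}+t^2\big)=(r+td_j\rho)\big(1+O(t^{1/(2k)})\big).\tag{3.3}
$$

*In particular, $\sigma+t\zeta\in F(P_t)$.*

PROOF. On each component of $M\setminus\bigcup_j\Sigma_j$, let $\zeta$ be the gradient of a harmonic function with $\zeta\cdot\nu=\omega-d_j\rho$ on the adjacent $\Sigma_j$. These Neumann problems are solvable because $A(W-d)=0$. The normal traces match, so $\operatorname{div}\zeta=0$ on $M$. By smoothness up to each side of $\Sigma_j$,

$$
\omega-\zeta\cdot\nu=d_j\rho+O(\eta).\tag{3.4}
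$$

The triangle inequality gives $r\ge\theta(\gamma-|\sigma^0|)$. This settles the assertion outside $T$, and gives $|\eta|\lesssim r^{1/(2k)}$ in $T$.

In $T$, let $e:=|\sigma|-\sigma\cdot\nu$. We have

$$
(1-\theta)^2\gamma^2\ge|\sigma-\theta\sigma^0|^2=\big[(1-\theta)\gamma-(r-\theta r^0)\big]^2+2\theta|\sigma^0|e ,
$$

whence $e\le2r/\theta$. Where $|\sigma|\ge\gamma/2$, it follows that $\sigma/|\sigma|=\nu+O(\sqrt r)$, and so

$$
|\sigma+t\zeta|=|\sigma|+t\zeta\cdot\nu+O(t\sqrt r+t^2).
$$

Elsewhere $r>\gamma/2$, and this estimate is trivial. With (3.4), we obtain the first equality in (3.3). The second follows from $t\,r^{1/(2k)}\le t^{1/(2k)}(r+t)$. □

**4. Asymptotic expansion of the solutions.** In this section and the next, all the $\Sigma_j$ are nondegenerate. The leading term is given by a problem on the finite network of §3:

$$
(U)\qquad\operatorname*{Min}_{d\in D}\ \sum_jC_j\,d_j^{-1/2}.
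$$

It has a unique solution $d^*$. This solution is positive, so

$$
\sum_jC_j(d_j^*)^{-3/2}(d_j-d_j^*)=0,\qquad d\in D.\tag{4.1}
$$

The constant term is given by

$$
(R)\qquad\operatorname*{Min}_{\sigma\in F(P_0)}\ f^{\rm fp}(\sigma):=\lim_{\epsilon\downarrow0}\Big[\int_{M\setminus T(\epsilon)}\frac{\gamma}{\gamma-|\sigma|}-\frac4\epsilon\sum_j\int_{\Sigma_j}\sqrt{\gamma w}\Big].
$$

For $t\ge0$, define in $T_j$

$$
p_t:=td_j^*+\alpha\eta^2,\qquad q_t:=\frac{p_t}{a}\sqrt{c_t/|\nabla\eta|}.
$$

The function $q_t$ is our model for the optimal residual capacity. For $\sigma\in F(P_t)$ and $r=c_t-|\sigma|$, we measure the departure from this model by

$$
G_t(\sigma):=\frac{c_t(r-q_t)^2}{r\,q_t^2}+\frac{c_t}{q_t^2}\big(|\sigma|-\sigma\cdot\nu\big)
=\frac{c_t}{r}-\Big[\frac{2c_t}{q_t}-\frac{c_t}{q_t^2}(c_t-\sigma\cdot\nu)\Big].\tag{4.2}
$$

The first expression shows that $G_t\ge0$, and the second that $G_t$ is convex in $\sigma$. Finally, set

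$$
g_t(\sigma):=\int_TG_t(\sigma)+\int_{M\setminus T}\frac{c_t}{r}.
$$

LEMMA 4.1. *There exists a constant $K$ such that:*

(i) *$f_t(\sigma)=v(U)t^{-1/2}+g_t(\sigma)+K+o(1)$, uniformly in $\sigma\in F(P_t)$;*

(ii) *for $\sigma\in F(P_0)$, the limit $f^{\rm fp}(\sigma)$ exists in $(-\infty,+\infty]$ and equals $g_0(\sigma)+K$.*

PROOF. Divide the bracket in (4.2) by $|\nabla\eta|$ and integrate over $L_\eta$. By Lemma 3.1, the result is

$$
\frac{a^2}{p_t}+\ell_t(\eta)-t(d_j-d_j^*)\frac{a^2}{p_t^2},\tag{4.3}
$$

where

$$
\ell_t(\eta):=\frac{2a\,(a_t(\eta)-a)}{p_t}-\frac{a^2\,[s(\eta)-\alpha\eta^2+t\Delta(\eta)]}{p_t^2}.
$$

The function $\ell_t$ does not depend on $\sigma$. The even parts in $\eta$ of its two numerators are $O(\eta^2+t)$ and $O(\eta^4+t\eta^2)$. Hence its even part $\ell_t^{\rm ev}$ is uniformly bounded, and $\int_{-\delta}^\delta\ell_t\to\int_{-\delta}^\delta\ell_0^{\rm ev}$ by dominated convergence. Since $\alpha=a/2$, we also have

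$$
\int_{-\delta}^{\delta}\frac{a^2}{p_t}=\frac{C_j}{(td_j^*)^{1/2}}-\frac{4a}{\delta}+o(1),\qquad
\int_{-\delta}^{\delta}\frac{a^2}{p_t^2}=\frac{C_j}{2(td_j^*)^{3/2}}+O(1).
$$

Integrate (4.3) in $\eta$ and sum over $j$. By (4.1) and the boundedness of $D$, the terms containing $d$ add up to $O(t)$. The coarea formula gives (i), with $K$ the sum over the tubes of $\int_{-\delta}^\delta\ell_0^{\rm ev}-4a/\delta$.

For $t=0$, the integral of (4.3) over $\epsilon<|\eta|<\delta$ is $4a/\epsilon-4a/\delta+\int_{-\delta}^\delta\ell_0^{\rm ev}+o(1)$. Monotone convergence for $G_0\ge0$ gives (ii). □

It remains to find the variational limit of $g_t$.

LEMMA 4.2. *If $t_i\downarrow0$ and $\sigma^i\in F(P_{t_i})$ converges weakly\* to $\bar\sigma$, then $\bar\sigma\in F(P_0)$ and $g_0(\bar\sigma)\le\liminf g_{t_i}(\sigma^i)$.*

PROOF. The constraints pass to the limit. Discard the nonnegative contribution of $T(\epsilon)$. Outside $T(\epsilon)$, the integrand of $g_t$ is $c_t/(c_t-|\sigma|)$ plus an affine function of $\sigma$ whose coefficients converge uniformly. For $t\le t'$, the first term is at least $c_{t'}/(c_{t'}-|\sigma|)$, whose integral is weakly\* lower semicontinuous. Let $i\to\infty$, then $t'\downarrow0$, and then $\epsilon\downarrow0$, using monotone convergence twice. □

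LEMMA 4.3. *One has $g_0(\sigma^0)<\infty$. If $g_0(\bar\sigma)<\infty$, and $\sigma,\zeta$ are as in Lemma 3.3 with $d=d^*$, then $g_t(\sigma+t\zeta)\to g_0(\sigma)$.*

PROOF. By definition, $q_t$ is bounded above and below by positive multiples of $t+\eta^2$, and

$$
q_0=\alpha\eta^2\rho\,(1+O(\eta)),\qquad q_t=q_0+td_j^*\rho+O(t|\eta|+t^2).\tag{4.4}
$$

Thus $r^0-q_0=O(|\eta|^3)$, and $G_0(\sigma^0)$ is bounded. This proves the first assertion. By convexity, $g_0(\sigma)<\infty$.

The integrands converge almost everywhere, and they are bounded outside $T$. By dominated convergence, it suffices to prove that $G_t(\sigma+t\zeta)\lesssim1+G_0(\sigma)$. We use the notation $r,r_t,e$ of Lemma 3.3 and its proof.

By (3.3), (4.4) and $|\eta|\lesssim\sqrt r$, we have $r_t\gtrsim r+t$ and $r_t-q_t=r-q_0+O(t\sqrt r+t^2)$. Therefore

$$
\frac{(r_t-q_t)^2}{r_tq_t^2}\lesssim\frac{(r-q_0)^2}{r\,q_0^2}+\frac{t^2r+t^4}{(r+t)t^2}\lesssim G_0(\sigma)+1 .
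$$

For the second term of $G_t$, let $e_t:=|\sigma+t\zeta|-(\sigma+t\zeta)\cdot\nu$. Where $|\sigma|\ge\gamma/2$, we have $e=\frac12|\sigma|\,\big|\sigma/|\sigma|-\nu\big|^2$, and adding $t\zeta$ changes the direction of $\sigma$ by $O(t)$. Hence $e_t\lesssim e+t^2$, and

$$
e_t/q_t^2\lesssim e/q_0^2+1\lesssim G_0(\sigma)+1 .
$$

Elsewhere $\gamma/2<r\le\gamma$, and

$$
e_t/q_t^2\lesssim r^2/q_0^2\le2(r-q_0)^2/q_0^2+2\lesssim G_0(\sigma)+1 .\qquad\square
$$

We can now describe the solutions.

THEOREM 4.4. *Assume* (H), *with all the $\Sigma_j$ nondegenerate. Then $(R)$ has a finite value and a unique solution $\sigma^*$. As $t\downarrow0$, we have $\sigma_t\to\sigma^*$ in $L^2$ and $g_t(\sigma_t)\to g_0(\sigma^*)$. The delay incurred outside $T$ stays bounded, and*

$$
\int_{T_j}\Big|\frac{c_t}{c_t-|\sigma_t|}-\frac{\gamma(x)}{\rho(x)\,(td_j^*+a\eta^2/2)}\Big|=O(t^{-1/4}).
$$

PROOF. Let $g_0(\bar\sigma)<\infty$, and take $\sigma,\zeta$ as in Lemma 4.3. By (2.1) and Lemma 4.1(i),

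$$
g_t(\sigma_t)+\int_M|\sigma_t-\sigma-t\zeta|^2/c_t^2\le g_t(\sigma+t\zeta)+o(1).
$$

The right-hand side tends to $g_0(\sigma)\le(1-\theta)g_0(\bar\sigma)+\theta g_0(\sigma^0)$. Letting $\theta\downarrow0$, we obtain

$$
\limsup_{t\downarrow0}\Big[g_t(\sigma_t)+\int_M|\sigma_t-\bar\sigma|^2/\gamma^2\Big]\le g_0(\bar\sigma).\tag{4.5}
$$

By Lemma 4.2, every weak\* limit point of $\sigma_t$ minimizes $g_0$, and $\liminf g_t(\sigma_t)\ge\min g_0$. By Lemma 4.1(ii), the minimizers of $g_0$ are the solutions of $(R)$. Taking any of them as $\bar\sigma$ in (4.5) proves both convergences, and hence uniqueness.

Since $g_t(\sigma_t)$ is bounded, so is the delay outside $T$. With $r=c_t-|\sigma_t|$, the Cauchy–Schwarz inequality gives

$$
\int_T\Big|\frac{c_t}{r}-\frac{c_t}{q_t}\Big|\le\Big(\int_TG_t(\sigma_t)\Big)^{1/2}v(t)^{1/2}=O(t^{-1/4}).
$$

Finally, $c_t/q_t=[\gamma(x)/\rho(x)+O(|\eta|+t)]/p_t$, and the error here has integral $O(|\log t|)$. □

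**5. Asymptotic expansion of the cost function.** The expansion of the value now follows.

THEOREM 5.1. *Assume* (H), *with all the $\Sigma_j$ nondegenerate. Then*

$$
v(t)=\frac{v(U)}{\sqrt t}+v(R)+o(1).
$$

*If there is only one tight set $E$, then* (1.1) *holds with $\Sigma=\partial E$.*

PROOF. The expansion follows from Lemma 4.1 and Theorem 4.4.

If $E$ were disconnected, each of its components would be tight. If $M\setminus E$ were disconnected, the complement of each of its components would be tight. So when $E$ is the only tight set, the finite network has two nodes, and $D=\{d\ge0:\sum d_j=\sum W_j\}$. Then $d_j^*$ is proportional to $C_j^{2/3}$, and

$$
v(U)=\Big(\sum_jC_j^{2/3}\Big)^{3/2}\Big(\sum_jW_j\Big)^{-1/2}.
$$

This is the coefficient in (1.1). □

REMARK. Bonnans and Haddou balance capacity against delay by minimizing $t+\varepsilon v(t)$, and find an optimal $t$ of order $\varepsilon^{1/2}$. Under the assumptions of Theorem 5.1, the substitution $t=\varepsilon^{2/3}\tau$ shows that minimizers satisfy $t\sim(\varepsilon v(U)/2)^{2/3}$. Capacity then accounts asymptotically for one third of the total cost, against one half in a finite network.

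EXAMPLE. On the flat torus $\mathbb R^n/\mathbb Z^n$, take $\gamma=\omega=1$ and $b=2\pi\cos2\pi x_1$. The only tight set is $\{|x_1|<1/4\}$. Here $J=-\Delta_\Sigma+4\pi^2$ and $w=(2\pi)^{-4/3}$, so $v(U)=\sqrt2$. By uniqueness and symmetry, $\sigma_t=(\sin2\pi x_1,0,\dots,0)$. Direct integration gives

$$
v(t)=\frac{4(1+t)}{\pi\sqrt{t(2+t)}}\arctan\sqrt{\frac{2+t}{t}}=\sqrt{\frac2t}-\frac2\pi+o(1).
$$

The constant $-2/\pi$ is indeed the finite part of $\int_0^1(1-|\sin2\pi x_1|)^{-1}dx_1$.

**6. Extensions.** We first allow degenerate cuts, and then remove (H) for analytic data. Let $k_j$ be the order of $\Sigma_j$, let $k:=\max_jk_j$, and consider

$$
(U_k)\qquad\operatorname*{Min}_{d\in D}\ \sum_{j:\,k_j=k}C_j\,d_j^{-1+1/(2k)} .
$$

Its value is finite and positive.

LEMMA 6.1. *Under* (H), *$v(t)\sim v(U_k)\,t^{-1+1/(2k)}$.*

PROOF. Let $d(t)\in D$ be associated with $\sigma_t$ by Lemma 3.1. Since $c_t-|\sigma_t|\le c_t-\sigma_t\cdot\nu$, the Cauchy–Schwarz inequality on each $L_\eta$ gives

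$$
\int_{T_j}\frac{c_t}{c_t-|\sigma_t|}\ge\int_{-\delta}^{\delta}\frac{a_t(\eta)^2\,d\eta}{s(\eta)+td_j(t)+t\Delta(\eta)} .
$$

From any sequence $t\downarrow0$, extract one along which $d(t)\to\bar d\in D$. If $k_j=k$, substitute $\eta=t^{1/(2k)}\xi$ and multiply by $t^{1-1/(2k)}$. By Fatou's lemma, the lower limit is at least $C_j\bar d_j^{-1+1/(2k)}$. Summing gives the lower bound.

Conversely, let $d\in D$ be positive, and apply Lemma 3.3 with $\theta=1$. The volume element in $T_j$ is $(w+O(\eta))\,dx\,d\eta$, and $\int_{\Sigma_j}\gamma w/\rho=a^2$. Substitute $\eta=t^{1/(2k_j)}\xi$. By (3.2), (3.3) and dominated convergence, the cost of $\sigma^0+t\zeta$ in $T_j$ is equivalent to $C_j(td_j)^{-1+1/(2k_j)}$. Its cost outside $T$ is bounded. Letting $d$ tend to a solution of $(U_k)$ along the segment from $W$ gives the upper bound. □

The next proof uses the regularity theory for almost minimizers of perimeter; see Maggi (2012, Part III) and, for the Riemannian setting, Morgan (2003). A tight set minimizes the perimeter of a smooth conformal metric plus a volume term with bounded density. For $n\le7$, this theory and Schauder estimates give two facts:

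- Every tight set has a smooth boundary.
- If tight sets converge in $L^1$ to a tight set $E$, their boundaries are eventually normal graphs over $\partial E$, of functions tending smoothly to $0$.

LEMMA 6.2. *Let $n\le7$. Then* (H) *holds in each of the following cases:*

(i) *every boundary component of every tight set is nondegenerate;*

(ii) *$M$, its metric, $\gamma$ and $b$ are real analytic.*

PROOF. We first show that boundary components of two tight sets $E,E'$ are equal or disjoint. By submodularity of the weighted perimeter, $E\cap E'$ and $E\cup E'$ have zero slack. Each is therefore empty, equal to $M$, or a smooth domain, and has density $0$, $1/2$ or $1$ at every point. At a point $x\in\partial E\cap\partial E'$, the two normals are consequently equal or opposite.

If they are opposite, $E\cap E'$ has density $0$ at $x$, and $E\cup E'$ has density $1$. Then $E'$ is the complement of $E$ near $x$. This makes the submodular inequality strict, which is impossible because slacks are nonnegative.

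If they are equal, $\partial(E\cap E')$ touches both boundaries from one side at $x$. All three hypersurfaces solve $\gamma H+\partial_\nu\gamma=b$, so they coincide near $x$ by the strong maximum principle. Thus $\partial E\cap\partial E'$ is open and closed in each boundary, as required.

As in the proof of Lemma 3.2, the family of tight sets is compact in $L^1$. Suppose that $E$ is an accumulation point. On some component of $\partial E$, the equation $S'(h)=0$ then has arbitrarily small nonzero solutions, so this component is degenerate. In case (i), the family is therefore finite, and (H) follows.

In case (ii), the map $h\mapsto S'(h)$ is analytic between Hölder spaces. The analytic implicit function theorem shows that $s$ is analytic. By uniqueness in (2.2), the small solutions just found are of the form $h_\eta$, with $\eta\ne0$ and $s'(\eta)=0$. Hence $s\equiv0$.

Whenever $s\equiv0$ on a component, moving that component to $L_\eta$ for small $\eta>0$ gives a curve of tight sets of larger volume. All of them are accumulation points. But the accumulation points form a compact set, which would contain an element of maximal volume if it were nonempty. So there are none, and no $s$ vanishes identically. The family is finite, and each $s$, being analytic and nonnegative, vanishes to a finite even order. □

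THEOREM 6.3. *Consider a congested network with $n\le7$, for which $M$, its metric, $\gamma$ and $b$ are real analytic. There exists an integer $k\ge1$ such that*

$$
v(t)\sim v(U_k)\,t^{-1+1/(2k)},\qquad0<v(U_k)<\infty .
$$

*In particular, $t\,v(t)\to0$. Every integer $k\ge1$ occurs on the flat torus.*

PROOF. The expansion follows from Lemmas 6.1 and 6.2.

Given $k$, let $Q$ be the odd polynomial with $Q(1)=1$ whose derivative is proportional to $(1-u^2)^{k-1}$. Take $\gamma=\omega=1$ and $b=\partial_1[Q(\sin2\pi x_1)]$. As in the example of §5, the network is congested and $|\sigma_t|=|Q(\sin2\pi x_1)|$. The function $1-|Q(\sin2\pi x_1)|$ has zeros of order $2k$, so $v(t)$ is of order $t^{-1+1/(2k)}$. □

**7. Conclusion.** We finally express the results in terms of finite networks. Let $M=\mathbb R^n/\mathbb Z^n$. Write $\langle\cdot\rangle$ for the mean over $\xi$ in the unit ball, and set

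$$
\kappa:=\langle\xi_1^+\rangle,\qquad\beta:=\big\langle\sqrt{\xi_1^+}\,\big\rangle^2/\kappa .
$$

Choose ranges $\tau_N\to0$ with $N\tau_N\to\infty$. The set of nodes is $X:=N^{-1}\mathbb Z^n/\mathbb Z^n$. Let $Z:=\{z\in N^{-1}\mathbb Z^n:0<|z|\le\tau_N\}$. For $x\in X$ and $z\in Z$, there is an arc from $x$ to $x+z$ with capacity $c_t(x)/(\kappa\tau_N\#Z)$. There is one commodity, whose supply $b_N$ is the restriction of $b$ to $X$ minus its mean.

Writing the arc flows as $u(x,z)/(\kappa\tau_N\#Z)$, the constraints are $0\le u\le c_t$ and

$$
\operatorname{div}_Nu(x):=\frac1{\kappa\tau_N\#Z}\sum_{z\in Z}\big[u(x,z)-u(x-z,z)\big]=b_N(x).\tag{7.1}
$$

Let $V_N(t)$ be the minimum of the mean over the arcs of $c_t/(c_t-u)$. This is the cost studied by Bonnans and Haddou, with a distributed supply, divided by the number of arcs.

LEMMA 7.1. *There exists $K$ such that, for large $N$, every function $y$ on $X$ with zero sum equals $\operatorname{div}_Nu$ for some $u$ with $0\le u\le K\|y\|_\infty$.*

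PROOF. For $Y\subset X$, let $\chi(z):=\#\{x\in Y:x+z\notin Y\}$, and let $\bar\chi$ be its mean over $Z$. The function $\chi$ is subadditive. Averaging $\chi(z')\le\chi(z)+\chi(z'-z)$ over lattice vectors $|z|\le\tau_N/2$ gives $\chi(z')\le K_1\bar\chi$ whenever $|z'|\le\tau_N/2$. Every element of $X$ is a sum of $O(1/\tau_N)$ such vectors, so $\chi\le K_2\bar\chi/\tau_N$ on $X$.

The mean of $\chi$ over $X$ is $\#Y\,\#(X\setminus Y)/\#X$. Hence

$$
\sum_{x\in Y}y(x)\le\|y\|_\infty\min\big(\#Y,\#(X\setminus Y)\big)\le2K_2\|y\|_\infty\,\bar\chi/\tau_N .
$$

Under the bound $u\le2\kappa K_2\|y\|_\infty$, the right-hand side is the capacity of the arcs leaving $Y$. Thus no set has a supply exceeding its outgoing capacity, which is the feasibility criterion of Gale (1957). □

THEOREM 7.2. *For a congested network on the flat torus and every $t>0$,*

$$
\beta\,v(t)\le\liminf_{N\to\infty}V_N(t)\le\limsup_{N\to\infty}V_N(t)\le\beta\,v(t)+1 .
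$$

*Under the assumptions of Theorem 5.1, both limits are $\beta v(U)t^{-1/2}+O(1)$. Under those of Theorem 6.3, both are equivalent to $\beta v(U_k)t^{-1+1/(2k)}$.*

PROOF. Write $c=c_t$.

(i) *Lower bound.* Take optimal arc flows along a sequence that realizes the lower limit. Place the mass $u(x,z)/(\#X\#Z)$ at $(x,z/\tau_N)$. A subsequence of these measures converges weakly. The limit has a density $u(x,\xi)\in[0,c(x)]$ with respect to the uniform probability. Testing (7.1) against smooth functions shows that $\sigma:=\langle u\xi\rangle/\kappa$ is a flow.

For continuous $y(x,\xi)\ge0$, we have $c/(c-u)\ge2\sqrt{cy}-y(c-u)$. Passing to the limit and taking the supremum over $y$ gives

$$
\liminf V_N(t)\ge\int_M\big\langle c/(c-u)\big\rangle .
$$

Let $e(x)$ be a unit vector with $\sigma=|\sigma|e$. Then

$$
\kappa(c-|\sigma|)\ge\big\langle(c-u)(\xi\cdot e)^+\big\rangle ,\tag{7.2}
$$

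with equality if $u=0$ wherever $\xi\cdot e<0$. In particular $|\sigma|\le c$. The Cauchy–Schwarz inequality now gives $\langle c/(c-u)\rangle\ge\beta c/(c-|\sigma|)$, and the lower bound follows.

(ii) *Upper bound.* Mixing $\sigma_t$ with an element of $F(P_0)$ gives a flow $\sigma=|\sigma|e$ whose cost is arbitrarily close to $v(t)$, and for which $c-|\sigma|$ is bounded away from $0$. Set

$$
u(x,\xi):=\Big(c-\lambda(x)\big/\sqrt{(\xi\cdot e)^+}\Big)^+ ,
$$

with $u=0$ where $\xi\cdot e\le0$. By symmetry and continuity, we can choose $\lambda(x)\in(0,c(x)]$ so that $\langle u\xi\rangle=\kappa\sigma$. Equality in (7.2) gives $\kappa(c-|\sigma|)\le\lambda\sqrt{\beta\kappa}$. Hence $c-u\ge\lambda$ is bounded away from $0$, and

$$
\Big\langle\frac c{c-u}\Big\rangle\le1+\frac{c\sqrt{\beta\kappa}}{\lambda}\le1+\frac{\beta c}{c-|\sigma|}.
$$

Mollify $u$ first in $x$ and then in $\xi$. We obtain a smooth $\tilde u\ge0$ with $c-\tilde u\ge\frac12\inf\lambda$. Its cost is arbitrarily close to that of $u$, and $\langle\xi\cdot\nabla_x\tilde u\rangle/\kappa$ is arbitrarily close to $b$ in the uniform norm.

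For large $N$, the values $\tilde u(x,z/\tau_N)$ therefore satisfy (7.1) up to an arbitrarily small uniform error with zero sum. Lemma 7.1 removes this error. Since the residual capacities stay bounded below, the correction changes the cost arbitrarily little. Convergence of the Riemann sums gives the upper bound. □

Theorem 7.2 lets $N\to\infty$ at fixed $t$, and does not describe the crossover to the $1/t$ law when the two limits are taken together. This question remains open, as do the cases of several commodities and of cuts that meet a boundary.

**References**

Auslender, A., R. Cominetti, M. Haddou. 1997. Asymptotic analysis for penalty and barrier methods in convex and linear programming. *Math. Oper. Res.* **22** 43–62.

Beckmann, M. 1952. A continuous model of transportation. *Econometrica* **20** 643–660.

Bonnans, J. F., M. Haddou. 2000. Asymptotic analysis of congested communication networks. *Math. Oper. Res.* **25** 409–426.

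Brasco, L., G. Carlier, F. Santambrogio. 2010. Congested traffic dynamics, weak flows and very degenerate elliptic equations. *J. Math. Pures Appl.* **93** 652–671.

Gale, D. 1957. A theorem on flows in networks. *Pacific J. Math.* **7** 1073–1082.

García Trillos, N., D. Slepčev. 2016. Continuum limit of total variation on point clouds. *Arch. Rational Mech. Anal.* **220** 193–241.

Kleinrock, L. 1964. *Communication Nets: Stochastic Message Flow and Delay.* McGraw-Hill, New York.

Livne, O. E. 2026. NLF: A resistor-network framework and linear-time solver for convex network-flow equilibria. arXiv:2607.02041.

Maggi, F. 2012. *Sets of Finite Perimeter and Geometric Variational Problems.* Cambridge University Press, Cambridge.

Morgan, F. 2003. Regularity of isoperimetric hypersurfaces in Riemannian manifolds. *Trans. Amer. Math. Soc.* **355** 5041–5052.

——, A. Ros. 2010. Stable constant-mean-curvature hypersurfaces are area minimizing in small $L^1$ neighborhoods. *Interfaces Free Bound.* **12** 151–155.

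Silva, A., E. Altman, P. Bernhard, M. Debbah. 2010. Continuum equilibria and global optimization for routing in dense static ad hoc networks. *Computer Networks* **54** 1005–1018.

Simon, L. 1983. Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. *Ann. of Math.* **118** 525–571.

Strang, G. 1983. Maximal flow through a domain. *Math. Programming* **26** 123–143.

White, B. 1994. A strong minimax property of nondegenerate minimal submanifolds. *J. Reine Angew. Math.* **457** 203–218.
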